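# The Limits of Metric Privacy Accounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein differential privacy (WDP) proposes to measure privacy loss by a metric between output distributions, and to account for subsampled training in that metric. We determine how far any framework of this kind can go. Call a metric *sound* if some positive budget implies $(\varepsilon,\delta)$-differential privacy, with finite $\varepsilon$, for every $\delta>0$. For a rate function $r$, we prove that a sound metric with post-processing can charge $r(q)$ for the Gaussian mechanism at sampling probability $q$ if and only if $\int_0^1 r(q)\,dq/q=\infty$. Thus $1/\log(1/q)$ is attainable, while $1/\log^{1.01}(1/q)$ and all positive powers of $q$ are not. Every attainable rate is achieved by a metric with square-root adaptive composition. For the power rates of WDP, we find the optimal trade-off between budget and failure probability, with the sharp constant in the exponent. We also give an integral test that decides whether an arbitrary list of Rényi-bounded budgets is met by a sound metric with square-root composition.

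## 1 Introduction

Differential privacy (DP) (Dwork et al. 2006) is practical in deep learning because subsampling and composition work well together. At a fixed noise level and sampling probability $q$, the moments accountant allows about $q^{-2}$ steps of noisy stochastic gradient descent (SGD) within a constant budget (Abadi et al. 2016).

However, the divergences behind this accountant are not metrics. Yang, Qi and Zhou (2024) introduced WDP to obtain symmetry, the triangle inequality, post-processing, conversion to DP and an accountant for subsampled SGD from a single distance. The $\mu$-Wasserstein distance of one subsampled step is $O(q^{1/\mu})$, so the prospect is attractive. With Euclidean cost, their post-processing claim (Proposition 12) fails, since doubling the output doubles the distance. This leaves open whether a better metric could carry out their program.

In this paper, we answer that question for all metrics at once. The obstruction is that a Gaussian step with tiny $q$ still changes the probability of a sufficiently rare event by a large factor. The triangle inequality lets us chain such steps over geometrically spaced values of $q$. If their budgets are summable, a bounded total budget turns arbitrarily unlikely events into events of fixed probability. Our contributions are the following.

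Firstly, we prove that this is the only obstruction. A rate $r$ is attained by a sound metric exactly when $\int_0^1r(q)\,dq/q$ diverges. Among metrics that convert to Rényi DP, the best square-root accountant allows $\Theta(\log^2(1/q))$ steps, in place of $q^{-2}$.

Secondly, we give the best possible repair of WDP. A metric with rate $q^{1/\mu}$ at noise multiplier $\sigma$ can certify failure probability $\delta$ at budgets up to
$$\exp\Big(-(1+o(1))\frac{\sqrt{2\log(1/\delta)}}{\mu\sigma}\Big),$$
and no metric does better.

Thirdly, we characterize the Rényi-bounded lists of mechanisms and budgets that a sound metric with square-root composition can meet. The proof constructs a new family of privacy metrics.

Fourthly, we extend the impossibility of power rates to other noise distributions, and to every one-parameter definition with constant-factor group privacy.

## 2 Related Work

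Pure DP and Gaussian DP (GDP) (Dong, Roth and Su 2022) come from sound metrics, but subsampling does not reduce the parameter of the Gaussian mechanism in either. Rao DP (Soto 2025), in its nonparametric form, has post-processing, square-root composition and linear amplification, but is not sound.

The closest positive result is truncated concentrated DP (tCDP) (Bun et al. 2018). Like Rényi DP (RDP) (Mironov 2017), it supports subsampling through a second parameter, the order. Amplification holds up to order about $\sigma^2\log(1/q)$, and group privacy divides the order by the group size. This suggests the scale $1/\log(1/q)$ within that framework. We know of no earlier lower bound for all metrics, or characterization of the attainable rates.

Schuchardt et al. (2024) and Jiang et al. (2024) show that generic group privacy bounds are loose for particular subsampled mechanisms. Blanc, Pires and Pitassi (2025) compare axiomatically defined privacy measures up to polynomial changes in sample size. They allow the algorithm to change, whereas we ask what budget a given algorithm can receive.

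Our lower bounds build on the description of group privacy as iteration of a trade-off function (Dong, Roth and Su 2022), whose continuous version is studied by Awan and Dong (2022). The integral test is an analogue of Osgood's uniqueness criterion for differential equations. Measuring paths by their scores goes back to Rao (1945), and our truncation argument follows Fuk and Nagaev (1971).

## 3 Privacy Metrics

All logarithms are natural, and $\Psi(z)$ is the standard Gaussian upper tail.

**Definition 1** (Privacy Metric). A privacy metric assigns a value $d(P,Q)\in[0,\infty]$ to every pair of distributions on a common measurable space. It satisfies $d(P,P)=0$, symmetry, the triangle inequality, and $d(HP,HQ)\le d(P,Q)$ for every Markov kernel $H$.

An algorithm has budget $R$ if its output distributions on adjacent datasets are within distance $R$. We assume no convexity or continuity of $d$.

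**Definition 2** (Quadratic Composition). A privacy metric has quadratic composition if $d(P,Q)\le a$ and $\sup_xd(K_x,K'_x)\le b$ imply
$$d(P\otimes K,\,Q\otimes K')\le\sqrt{a^2+b^2}.$$
Here $P\otimes K$ is the joint law of $x\sim P$ and $y\sim K_x$. Thus $T$ adaptive steps of budget $b$ have budget $b\sqrt T$.

**Definition 3** (Soundness). A budget $R$ *certifies* $\delta$ if there is a finite $\varepsilon$ such that
$$d(P,Q)\le R\quad\Longrightarrow\quad Q(A)\le e^\varepsilon P(A)+\delta\ \text{ for all events }A.$$
Let $R_d(\delta)$ be the supremum of these budgets, or $0$ if there are none. The metric is *sound* if some $R>0$ certifies every $\delta>0$.

Soundness allows $\varepsilon$ to grow arbitrarily fast as $\delta\to0$. It only excludes a fixed probability of unbounded privacy loss.

**Definition 4** (Amplification Curve). Fix the noise multiplier $\sigma$, and put $m=1/\sigma$. Define
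$$N_q=(1-q)\mathcal N(0,1)+q\mathcal N(m,1),\qquad b_d(q)=d(N_0,N_q).$$
A *rate* is a nondecreasing function $r:(0,1]\to(0,1]$ with $r(1)=1$ and $r(q)/q$ nonincreasing. For $f\ge0$, write $J_f(x)=\int_0^xf(q)\,dq/q$.

The pair $(N_0,N_q)$ is the worst case for one step of clipped SGD with Poisson sampling and add/remove adjacency. The curve $b_d$ is nondecreasing, because randomly replacing the output with a fresh $N_0$ sample lowers $q$.

## 4 Properties of the Score Metric

We now construct the metrics that will match our lower bounds.

**Definition 5** (Admissible Score). An *envelope* is a function $V:[1,\infty)\to(0,\infty)$ such that $V(L)/\sqrt L$ is nondecreasing and $V(L)e^{-L/2}$ is nonincreasing. A centered random variable $S$ is *admissible* for $V$ if, for every $L\ge1$ and $a\in[-1,1]$, some random variable $U\ge0$ on the same space satisfies
$$\mathbb EU\le a^2L^2e^{-L},\qquad \mathbb E\exp\Big(\frac{aL}{V(L)}S-U\Big)\le e^{a^2L}.\tag{1}$$

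The variable $U$ absorbs rare large values of $S$. Both costs in (1) scale with $a^2$, which will give quadratic composition.

**Definition 6** (Score Metric). Consider continuous, piecewise $C^1$ paths $(p_t)$ of strictly positive distributions on a finite set. A path is admissible if its score $\partial_t\log p_t$ is admissible under $p_t$ for all but finitely many $t$. Let $d_0(p,p')$ be the infimum of the durations of admissible paths from $p$ to $p'$. For arbitrary distributions, set
$$d_V(P,Q)=\sup_H d_0(HP,HQ).$$
The supremum is over *positive kernels*, meaning kernels into finite sets with all transition probabilities positive.

**Proposition 1** (Metric and Post-Processing). $d_V$ is a privacy metric.

**Proposition 2** (Adaptive Composition). $d_V$ has quadratic composition.

**Proposition 3** (From the Score Metric to DP). If $d_V(P,Q)\le R$, then for every event $A$ and every $L\ge1$,
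$$Q(A)\le e^{3RV(L)}\max\{P(A),Le^{-L}\}.\tag{2}$$
Moreover, for $L\ge2$,
$$R_{d_V}(Le^{-L})\ge\frac16\int_L^\infty\frac{du}{V(u)}.\tag{3}$$

In particular, $d_V$ separates distinct distributions. If the integral diverges, every finite budget certifies every $\delta>0$.

For mutually absolutely continuous $P,Q$, let $\ell=\log(dQ/dP)$. Define the privacy loss quantile
$$\varepsilon_{P,Q}(u)=\min\{t\ge0:\ Q(\ell>t)\le e^{-u},\ P(\ell<-t)\le e^{-u}\}.$$

**Proposition 4** (From Privacy Loss to the Score Metric). Let $0<b\le1$. Suppose that $\int\ell^2\,d(P+Q)\le Kb^2$ and $\varepsilon_{P,Q}(u)\le bV(u)$ for all $u\ge1$. Then $d_V(P,Q)\le Cb$, where $C$ depends only on $K$ and $V(1)$.

All proofs are in the appendix.

## 5 Accounting in Deep Learning

### Attainable Budgets

A *budget list* is any family of triples $(P_i,Q_i,b_i)$ with $0<b_i\le1$ and $P_i\ne Q_i$ for some $i$. It is *Rényi-bounded* if there are $\alpha>1$ and $M<\infty$ such that
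$$\max\{D_\alpha(P_i\|Q_i),D_\alpha(Q_i\|P_i)\}\le Mb_i^2\quad\text{for all }i.$$
These are the lists whose squared budgets a moments accountant justifies at one fixed order. Define
$$V(L)=\sup_i\sup_{u\ge1}k(u,L)\frac{\varepsilon_{P_i,Q_i}(u)}{b_i},\qquad
k(u,L)=\begin{cases}\sqrt{L/u},&u\le L,\\ e^{(L-u)/2},&u>L.\end{cases}\tag{4}$$

**Theorem 1** (Integral Test). For a Rényi-bounded budget list, $V$ is an envelope, and the following are equivalent.

1. Some sound privacy metric with quadratic composition satisfies $d(P_i,Q_i)\le b_i$ for all $i$.
2. $\int_1^\infty dL/V(L)=\infty$.

When they hold, a constant multiple of $d_V$ is such a metric.

The two branches of $k$ correspond to two tests on repeated runs: an event occurs in every run, or it occurs in at least one. The theorem says that chaining these tests detects every obstruction.

### Subsampled Gaussian Mechanism

For Gaussian noise, the lower bound needs no composition property.

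**Theorem 2** (Lower Bound). Let $d$ be any privacy metric. For $0<c<m$, $z\ge m$ and $\delta<\Psi(z)$,
$$R_d(\delta)\le\frac{J_{b_d}(e^{-c(z-m)})}{c(m-c)}.$$

**Theorem 3** (Matching Construction). For every rate $r$, there are a privacy metric $d$ with quadratic composition and a constant $c_0>0$ such that $b_d\le r$ and
$$R_d(Le^{-L})\ge c_0\,J_r\big(e^{-m\sqrt{2L}}\big)\qquad\text{for all }L\ge2.$$

**Corollary 1** (Attainable Rates). A rate $r$ admits a sound privacy metric with $b_d\le r$ if and only if
$$\int_0^1\frac{r(q)}q\,dq=\infty.$$
In that case the metric can be chosen to have quadratic composition.

For example, order $1/(\log(1/q)\log\log(1/q))$ is attainable. Raising the second logarithm to any power above one makes it unattainable.

**Corollary 2** (Power Rates). Fix $0<\theta\le1$. As $\delta\to0$,
$$\sup_{d:\ b_d(q)\le q^\theta\ \forall q}R_d(\delta)=\exp\Big(-\Big(\frac\theta\sigma+o(1)\Big)\sqrt{2\log(1/\delta)}\Big),$$
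where $d$ ranges over all privacy metrics. A single metric with quadratic composition attains this asymptotic value.

**Corollary 3** (Metrics That Convert to RDP). Suppose that, for some $R>0$, $\alpha>1$ and $M<\infty$, the bound $d(P,Q)\le R$ implies $D_\alpha(Q\|P)\le M$. Then $b_d(q)=\Omega(1/\log(1/q))$ as $q\to0$. This order is attained by a metric that has such a conversion and quadratic composition.

### Number of Training Steps

Consider an accountant that reports at least $\sqrt T\,b_d(q)$ for $T$ steps. This includes summing the per-step distances, as the Wasserstein accountant does. Under the hypothesis of Corollary 3, a fixed budget allows only $O(\log^2(1/q))$ steps, and this order is achieved. Under soundness alone, Theorem 2 limits $T$ to $\log^{2+o(1)}(1/q)$ along a sequence $q\to0$.

A better composition theorem cannot help if $d$ charges $O(\varepsilon)$ for $\varepsilon$-randomized response. In that case, randomized response with $\varepsilon$ proportional to $b_d(q)$ fits within the same per-step budget. Repeating it $T\gg b_d(q)^{-2}$ times reveals its input, so no valid rule based only on per-step budgets can allow that many steps.

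## 6 Examples

### Basic Metrics

Table 1 compares existing metrics with ours at fixed $\sigma$. With the $0$–$1$ cost, WDP becomes $\mathrm{TV}^{1/\mu}$, which does satisfy post-processing. The Rao distance is $2\arccos\int\sqrt{dP\,dQ}$, and its last entry follows from the pair $\mathrm{Ber}(0),\mathrm{Ber}(2\delta)$.

| Metric | $b_d(q)$ | $R_d(\delta)$ |
|---|---|---|
| Pure DP | $\infty$ | $\infty$ |
| GDP | $1/\sigma$ | $\infty$ |
| Theorem 3, logarithmic rate | $\le1/\log(e/q)$ | $\infty$ |
| WDP with $0$–$1$ cost | $\Theta(q^{1/\mu})$ | $\delta^{1/\mu}$ |
| Rao distance | $O(q)$ | $O(\sqrt\delta)$ |
| Theorem 3, linear rate | $\le q$ | $e^{-(1+o(1))\sqrt{2\log(1/\delta)}/\sigma}$ |

*Table 1: Cost of one step, and supremum of the budgets that certify $\delta$.*

### Effect of the Noise

**Theorem 4** (Other Noise Distributions). Let $P$ be a symmetric noise distribution, and let $Q$ be a shift of $P$ with the same null sets. Suppose $\varepsilon_{P,Q}(u)/\log u\to\gamma\in[0,\infty]$, and fix $0<\theta\le1$. Consider the requirement
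$$d\big(P,(1-q)P+qQ\big)\le q^\theta\qquad\text{for all }q\in(0,1].$$
If $\theta\gamma<1$, a sound privacy metric with quadratic composition meets it. If $\theta\gamma>1$, no sound privacy metric does.

Laplace noise has $\gamma=0$, and Gaussian noise has $\gamma=\infty$. Skellam noise lies between them. Its mass at $j$ is asymptotic to $e^{-2\nu}\nu^{|j|}/|j|!$. For an integer shift $\Delta\ge1$, this gives $\ell(j)=\Delta\log j+O(1)$ and $-\log Q([j,\infty))\sim j\log j$ as $j\to\infty$. Hence $\gamma=\Delta$, and the critical exponent is exactly $1/\Delta$, whatever the variance.

## 7 Discussion

### Relations to Other DP Frameworks

The lower bound survives if the triangle inequality is weakened to group privacy for two records with any constant loss.

**Proposition 5** (Weak Group Privacy). Let $g$ satisfy Definition 1 with the triangle inequality replaced by
$$g(P_0,P_2)\le K\max\{g(P_0,P_1),g(P_1,P_2)\},\qquad K\ge2.$$
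Put $\beta=1/\log_2K$. If $g$ is sound, then $\int_0^x b_g(q)^\beta\,dq/q=\infty$ for every $x\in(0,1]$. In particular, $b_g(q)$ is not $O(q^\theta)$ for any $\theta>0$.

Thus a one-parameter comparison of output distributions that respects post-processing has at most two of three properties: soundness, constant-factor group privacy, and polynomial amplification for Gaussian noise. GDP has the first two, total variation has the last two, and fixed-order RDP has the first and third. This explains why RDP and tCDP must change their second parameter when passing to groups.

### Limitations

Our results concern one metric serving all sampling probabilities at a fixed $\sigma$. The step bounds do not apply to accountants that retain a whole privacy curve during composition. Theorem 1 assumes a Rényi-bounded list, although Theorem 2 and Proposition 5 need no such assumption. We have not optimized the multiplicative constants, and we make no claim of numerical gains over existing accountants.

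## 8 Conclusion

We determined which amplification rates for the Gaussian mechanism are compatible with the triangle inequality, post-processing and conversion to DP. The boundary is logarithmic, and square-root adaptive composition can be added without moving it. The power rates of WDP force a positive failure probability at every budget, and the score metrics achieve the asymptotically optimal trade-off.

## References

- Abadi, M., et al. 2016. Deep learning with differential privacy. *CCS*.
- Awan, J.; and Dong, J. 2022. Log-concave and multivariate canonical noise distributions for differential privacy. arXiv:2206.04572.
- Blanc, G.; Pires, W.; and Pitassi, T. 2025. Differential privacy from axioms. arXiv:2511.21876.
- Bun, M.; Dwork, C.; Rothblum, G.; and Steinke, T. 2018. Composable and versatile privacy via truncated CDP. *STOC*.
- Dong, J.; Roth, A.; and Su, W. 2022. Gaussian differential privacy. *J. R. Stat. Soc. B* 84.
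- Dwork, C.; McSherry, F.; Nissim, K.; and Smith, A. 2006. Calibrating noise to sensitivity in private data analysis. *TCC*.
- Frink, A. H. 1937. Distance functions and the metrization problem. *Bull. AMS* 43.
- Fuk, D. Kh.; and Nagaev, S. V. 1971. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16.
- Jiang, Y.; Luo, X.; Yang, Y.; and Xiao, X. 2024. Calibrating noise for group privacy in subsampled mechanisms. arXiv:2408.09943.
- Mironov, I. 2017. Rényi differential privacy. *CSF*.
- Rao, C. R. 1945. Information and the accuracy attainable in the estimation of statistical parameters. *Bull. Calcutta Math. Soc.* 37.
- Schuchardt, J.; Stoian, M.; Kosmala, A.; and Günnemann, S. 2024. Unified mechanism-specific amplification by subsampling and group privacy amplification. arXiv:2403.04867.
- Soto, C. 2025. Rao differential privacy. arXiv:2508.17135.
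- Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
- Yang, C.; Qi, J.; and Zhou, A. 2024. Wasserstein differential privacy. *AAAI*; arXiv:2401.12436.

## Appendix: Proof of Propositions and Theorems

### Two Lemmas

Write $\mathsf B_L=\mathrm{Ber}(e^{-L})$.

**Lemma 1** (Binary Reduction). Let $d$ be a privacy metric.

(a) Suppose $Q(A)\ge e^{-L}$ and $P(A)\le e^{-h}Q(A)$, with $L,h>0$. Then
$$d(\mathsf B_L,\mathsf B_{L+h})\le d(P,Q),\qquad d(\mathsf B_L,\mathsf B_{2L})\le\lceil L/h\rceil\,d(P,Q).$$

(b) If $d(\mathrm{Ber}(x_n),\mathrm{Ber}(y))\le R$ for a sequence $x_n\to0$, then $R_d(\delta)\le R$ for all $\delta<y$.

(c) If $\sum_{j\ge j_0}d(\mathsf B_{2^j},\mathsf B_{2^{j+1}})<\infty$ for some $j_0$, then $d$ is not sound.

*Proof.* (a) The pairs $(\mathbb E_P\phi,\mathbb E_Q\phi)$ over tests $0\le\phi\le1$ form a convex set. For $0<y\le e^{-L}$, it contains $(y,y)$ and $(yP(A)/Q(A),y)$. It therefore contains $(e^{-h'}y,y)$ for $0\le h'\le h$. Post-processing gives $d(\mathsf B_{L'},\mathsf B_{L'+h'})\le d(P,Q)$ whenever $L'\ge L$. This includes the first bound. For the second, divide $[L,2L]$ into $\lceil L/h\rceil$ equal parts.

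(b) For each finite $\varepsilon$, the inequality $y\le e^\varepsilon x_n+\delta$ fails for large $n$.

(c) By (b) and the triangle inequality, the tail of the series from index $j$ bounds $R_d(\delta)$ for $\delta<e^{-2^j}$. These tails tend to zero. ∎

**Lemma 2** (Tail Criterion). Suppose $\mathbb EX^2\le K$ and $\Pr(|X|>V(u))\le Ke^{-u}$ for all $u\ge1$. Then $c(X-\mathbb EX)$ is admissible for some $c>0$ depending only on $K$ and $V(1)$.

*Proof.* A bar denotes centering. We use a standard subgaussian fact (Vershynin 2018, Proposition 2.5.2 and Lemma 2.6.8): if $\Pr(|Z|>\sqrt u)\le Ke^{-u}$ for all $u\ge1$, then $\mathbb Ee^{s\bar Z}\le e^{C_Ks^2}$ for all real $s$.

The case $a=0$ of (1) is trivial. Fix $L\ge1$ and $0<|a|\le1$, and put $y=V(L)$ and $\lambda=caL/y$. Split $X=X_1+X_2+X_3$, where
$$X_1=X\mathbf 1_{|X|\le y},\qquad X_2=X\mathbf 1_{y<|X|\le1/|\lambda|},\qquad X_3=X\mathbf 1_{|X|>t_0},\qquad t_0=\max\{y,1/|\lambda|\}.$$

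For $u\le L$ we have $V(u)\le y\sqrt{u/L}$. Also $Z=X_1\sqrt L/y$ satisfies $|Z|\le\sqrt L$. The subgaussian fact therefore applies to $Z$, and gives
$$\mathbb Ee^{2\lambda\bar X_1}\le\exp(4C_Kc^2a^2L).$$

Next, $|2\lambda\bar X_2|\le4$, and $e^w\le1+w+4w^2$ for $|w|\le4$. Since $y\ge V(1)\sqrt L$,
$$\mathbb Ee^{2\lambda\bar X_2}\le\exp(16K\lambda^2)\le\exp\big(16Kc^2a^2L/V(1)^2\big).$$

For $t\ge y$, take $u=L+2\log(t/y)$. Then $V(u)\le t$, so $\Pr(|X|>t)\le Ke^{-L}y^2/t^2$. Integration gives $\mathbb E|X_3|\le2Ke^{-L}y^2/t_0$. Hence $U=|\lambda\bar X_3|$ satisfies
$$\mathbb EU\le4Ke^{-L}y^2\lambda^2=4Kc^2a^2L^2e^{-L}.$$

Finally, $\lambda\bar X-U\le\lambda\bar X_1+\lambda\bar X_2$. The Cauchy–Schwarz inequality now gives (1) for small enough $c$. ∎

### Proof of Proposition 1

The zero score is admissible, and $-S$ is admissible whenever $S$ is. Constant, reversed and concatenated paths show that $d_0$ vanishes on the diagonal, is symmetric and satisfies the triangle inequality. These properties pass to the supremum $d_V$. Any kernel followed by a positive kernel is positive, which proves post-processing. ∎

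### Proof of Proposition 2

We first record three facts.

(i) *Conditional expectation preserves admissibility.* Replace $U$ by its conditional expectation and apply Jensen's inequality. The score of the image of a path under a kernel is the conditional expectation of the original score given the output.

(ii) *Sequential sums preserve admissibility.* On finite spaces, let $S(j)$ be admissible under $p$, and let $S_j(y)$ be admissible under $k_j$ for each $j$. If $s^2+t^2\le1$, then $sS(j)+tS_j(y)$ is admissible under $p(j)k_j(y)$. To see this, add the variables $U$ supplied by (1) for $as$ and $at$, and integrate first in $y$.

(iii) *$d_0$ is continuous.* By Hoeffding's lemma and $V(L)\ge V(1)\sqrt L$, every centered $S$ with $|S|\le V(1)$ is admissible with $U=0$. The straight segment then gives
$$d_0(p,p')\le\max_j\frac{|p_j-p_j'|}{V(1)\min\{p_j,p_j'\}}.$$
Joint continuity follows from the triangle inequality.

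**Finite spaces.** Suppose $d_0(p,p')\le a$ and $d_0(k_j,k'_j)\le b$ for all $j$. Choose $a'>a$ and $b'>b$. Take admissible paths of durations exactly $a'$ and $b'$, waiting at the endpoint if necessary. Rescale all of them to duration $T=\sqrt{a'^2+b'^2}$, which multiplies their scores by $a'/T$ and $b'/T$. By (ii), the product path $p_t(j)k_{j,t}(y)$ is admissible. By (i), so is its second marginal. Therefore
$$d_0\Big(\sum_jp_jk_j,\ \sum_jp'_jk'_j\Big)\le\sqrt{a^2+b^2}.\tag{5}$$

**General spaces.** Take $P,Q,K,K'$ as in Definition 2, and a positive kernel $H$ on the product space. Put
$$k(x)=\int H(x,y;\cdot)\,K_x(dy),\qquad k'(x)=\int H(x,y;\cdot)\,K'_x(dy).$$
Then $d_0(k(x),k'(x))\le b$ for every $x$.

Given $\eta\in(0,1)$, partition the $x$-space into finitely many nonempty measurable cells on which each coordinate of $(k,k')$ varies by at most $\eta$. Pick a point $x_j$ in each cell. Let $H'$ report the cell index with probability $1-\eta$, and a uniform index otherwise. This kernel is positive, so $d_0(H'P,H'Q)\le a$.

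Apply (5) to $H'P$, $H'Q$, $k(x_j)$ and $k'(x_j)$. As $\eta\to0$, the two mixtures converge to the strictly positive distributions $H(P\otimes K)$ and $H(Q\otimes K')$. By (iii), these also satisfy the bound in (5). Take the supremum over $H$. ∎

### Proof of Proposition 3

Consider an admissible path $\mathrm{Ber}(x_t)$ with score $S$, and let $F$ be the outcome $1$. Then $\dot x=\mathbb E[S\mathbf 1_F]$. Suppose $x\ge Le^{-L}$, and apply (1) with $a=\pm1$ and $\lambda=aL/V(L)$. Jensen's inequality gives
$$\mathbb E[\lambda S-U\mid F]\le L+\log(1/x)\le2L.$$
Since $\mathbb EU\le L^2e^{-L}\le Lx$, we get $\lambda\dot x\le3Lx$ for both signs. That is,
$$|\dot x|\le3xV(L)\qquad\text{whenever }x\ge Le^{-L}.\tag{6}$$
Thus $\log\max\{x_t,Le^{-L}\}$ is $3V(L)$-Lipschitz in $t$. Apply this to the positive kernel that reports $\mathbf 1_A$ flipped with probability $\eta$, and let $\eta\to0$. This proves (2).

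For (3), let $R<\frac16\int_L^{L'}du/V(u)$ with $L'$ finite, and let $d_V(P,Q)\le R$. Suppose some event has $P(A)<L'e^{-L'}$ and $Q(A)>Le^{-L}$. These strict inequalities persist for a slightly flipped indicator.

Every admissible path between the resulting Bernoulli laws has a portion where $x_t=u_te^{-u_t}$ and $u_t$ crosses $[L,L']$. On that portion $u_t\ge2$, and (6) gives
$$\tfrac12|\dot u|\le(1-1/u)|\dot u|=|\dot x|/x\le3V(u).$$
Its duration is at least $\frac16\int_L^{L'}du/V(u)>R$, a contradiction. Hence every event has $P(A)\ge L'e^{-L'}$ or $Q(A)\le Le^{-L}$. In both cases $Q(A)\le e^{L'}P(A)+Le^{-L}$, so $R$ certifies $Le^{-L}$. ∎

### Proof of Proposition 4

Let $P_t=e^{t\ell}P/Z_t$ for $0\le t\le1$, where $Z_t$ normalizes. Jensen's inequality gives $Z_t\ge e^{-\mathbb E_P|\ell|}\ge e^{-\sqrt K}$. We have $e^{t\ell}P\le Q$ on $\{\ell\ge0\}$, and $e^{t\ell}P\le P$ elsewhere. Therefore $X=\ell/b$ satisfies
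$$\mathbb E_{P_t}X^2\le Ke^{\sqrt K},\qquad P_t(|X|>V(u))\le2e^{\sqrt K}e^{-u}.$$
By Lemma 2, $(c/b)(\ell-\mathbb E_{P_t}\ell)$ is admissible under $P_t$, with $c$ depending only on $K$ and $V(1)$.

For a positive kernel $H$, the path $HP_t$ is $C^1$, by dominated convergence with majorant $|\ell|(1+e^\ell)$. Its score is the conditional expectation of $\ell-\mathbb E_{P_t}\ell$ given the output. By fact (i), the path is admissible when run over duration $b/c$. Hence $d_V(P,Q)\le b/c$. ∎

### Proof of Theorem 1

**The envelope.** Put $f(t)=\cosh((\alpha-\frac12)t)/\cosh(t/2)-1$. Direct substitution gives
$$\int f(\ell_i)\,d(P_i+Q_i)=e^{(\alpha-1)D_\alpha(P_i\|Q_i)}+e^{(\alpha-1)D_\alpha(Q_i\|P_i)}-2=O(b_i^2).$$
The function $f$ is positive away from $0$, has order $t^2$ at $0$, and has order $e^{(\alpha-1)|t|}$ at infinity. So, with $\kappa=(\alpha-1)/2$, there is $K\ge1$ such that
$$\int\ell_i^2e^{\kappa|\ell_i|}\,d(P_i+Q_i)\le Kb_i^2\qquad\text{for all }i.\tag{7}$$

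Markov's inequality gives $\varepsilon_{P_i,Q_i}(u)\le\sqrt K\,b_ie^{u/2}$, so $V$ is finite. It is positive because some $P_i\ne Q_i$. For fixed $u$, the function $k(u,L)/\sqrt L$ is nondecreasing in $L\ge1$, and $k(u,L)e^{-L/2}$ is nonincreasing. Thus $V$ is an envelope.

**Sufficiency.** Since $k(u,u)=1$, Proposition 4 gives $d_V(P_i,Q_i)\le Cb_i$ with one constant $C$. If the integral diverges, Propositions 1–3 show that $d_V/C$ has all the required properties.

**Necessity.** Let $d$ have quadratic composition and meet the list. Below, $C$ denotes constants depending only on the list. Fix $L\ge1$. Choose a triple $(P,Q,b)$ from the list, $u\ge1$ and $0<t<\varepsilon_{P,Q}(u)$ such that
$$k(u,L)\,t/b\ge V(L)/2.\tag{8}$$
After exchanging $P$ and $Q$ if necessary, the event $A=\{\ell>t\}$ has $Q(A)>e^{-u}$ and $P(A)\le e^{-t}Q(A)$. Lemma 1(a) and (7) give
$$d(\mathsf B_u,\mathsf B_{u+t})\le b,\qquad t^2e^{\kappa t-u}\le Kb^2.\tag{9}$$
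The $n$-fold products of these Bernoulli laws are within distance $\sqrt n\,b$. We will find $n$, $h$ and an event of the product that satisfies the hypothesis of Lemma 1(a) at level $L$, with
$$h\le CL,\qquad \sqrt n\,b\le14h/V(L).\tag{10}$$

*Case $u\le L$.* Take $n=\lfloor L/u\rfloor\ge L/(2u)$ and the event that all bits are $1$. Its probabilities are $e^{-nu}\ge e^{-L}$ and $e^{-nu-nt}$, so we set $h=nt$. By (9), $t\le Cu$, and hence $h\le CL$. By (8), $h/(\sqrt n\,b)\ge V(L)/(2\sqrt2)$.

*Case $u>L$.* Take $n=\lceil2e^{u-L}\rceil\le3e^{u-L}$ and the event that some bit is $1$. For bits of mean $x$, its probability is $G(x)=1-(1-x)^n$. We have $G(e^{-u})\ge1-\exp(-2e^{-L})\ge e^{-L}$. For $0<x\le e^{-u}$,
$$\frac{xG'(x)}{G(x)}\ge(1-x)^{n-1}\ge1-2e^{-L}>\frac14.$$
Thus $G(e^{-u-t})\le e^{-t/4}G(e^{-u})$, and we set $h=t/4$. By (8), $h/(\sqrt n\,b)\ge V(L)/(8\sqrt3)$. By (8) and (9),
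$$V(1)^2/4\le e^{L-u}t^2/b^2\le Ke^{L-\kappa t},$$
so $h\le CL$.

This proves (10) in both cases. Lemma 1(a) now yields
$$d(\mathsf B_L,\mathsf B_{2L})\le(L/h+1)\frac{14h}{V(L)}\le\frac{CL}{V(L)}.$$
If $\int_1^\infty dL/V(L)$ converges, then so does $\sum_j2^j/V(2^j)$, because $V$ is increasing. By Lemma 1(c), $d$ is not sound. ∎

### Proof of Theorem 2

Put $h=m-c$ and $q(w)=e^{-c(w-m)}$ for $w\ge m$. The Gaussian hazard rate satisfies $-\Psi'(s)/\Psi(s)\ge s$. Integrating over $[w-m,w-h]$ gives
$$\Psi(w-m)\ge e^{c(w-m)}\Psi(w-h).$$
The event $A=(w,\infty)$ therefore has
$$N_0(A)=\Psi(w),\qquad N_{q(w)}(A)\ge q(w)\Psi(w-m)\ge\Psi(w-h).$$
By the first bound in Lemma 1(a),
$$d\big(\mathrm{Ber}(\Psi(w)),\mathrm{Ber}(\Psi(w-h))\big)\le b_d(q(w)).\tag{11}$$
Sum this over $w=z+h,\dots,z+nh$. Since $b_d(q(w))$ is nonincreasing in $w$,
$$d\big(\mathrm{Ber}(\Psi(z+nh)),\mathrm{Ber}(\Psi(z))\big)\le\frac1h\int_z^\infty b_d(q(w))\,dw=\frac{J_{b_d}(q(z))}{ch}.$$
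Let $n\to\infty$ and apply Lemma 1(b). ∎

### Proof of Theorem 3

Let $\Lambda=dN_1/dN_0$, $s=|\log\Lambda|$ and $\ell_q=\log(1-q+q\Lambda)$. Then $\ell_q$ has the sign of $\log\Lambda$, and $|\ell_q|\le s$. If $\Lambda\ge1$, then $\ell_q\le q(e^s-1)\le qse^s$. If $\Lambda<1$, concavity of the logarithm gives $|\ell_q|\le qs$.

Every rate satisfies $r(q)\ge r(e^{-s})\min\{1,qe^s\}$. Hence
$$|\ell_q|\le s\min\{1,qe^s\}\le r(q)\,\omega(s),\qquad\omega(s):=\frac{s}{r(e^{-s})}\le se^s.\tag{12}$$
Under $N_0$ and $N_1$, the variable $\log\Lambda$ is Gaussian with variance $m^2$ and mean $\mp m^2/2$. Thus $\int\ell_q^2\,d(N_0+N_q)\le Kr(q)^2$, with $K$ independent of $q$.

Put $\rho(u)=r(e^{-m\sqrt{2u}})$. Since $\omega$ is increasing and $\Psi(\sqrt{2u})\le e^{-u}$,
$$\frac{\varepsilon_{N_0,N_q}(u)}{r(q)}\le\omega\big(m\sqrt{2u}+m^2/2\big)\le\frac{C\sqrt u}{\rho(u)}.$$

Let $V$ be given by (4) for the list $(N_0,N_q,r(q))$. The terms with $u\le L$ are at most $C\sqrt L/\rho(L)$. For $u=L+v$ with $v>0$, we have $\sqrt{u/L}\le\sqrt{1+v}$ and $\rho(L)/\rho(u)\le e^{m\sqrt{2v}}$. The product of these factors with $e^{-v/2}$ is bounded. So $V$ is an envelope, and
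$$V(L)\le C'\sqrt L/\rho(L).\tag{13}$$

By Proposition 4, a constant multiple $d$ of $d_V$ has $b_d\le r$. It has quadratic composition by Proposition 2. The bound on $R_d$ follows from (3), (13) and
$$\int_L^\infty\frac{\rho(u)}{\sqrt u}\,du=\frac{\sqrt2}mJ_r\big(e^{-m\sqrt{2L}}\big).\qquad∎$$

### Proof of Corollaries 1–3

*Corollary 1.* If the integral converges, then $J_r(x)\to0$ as $x\to0$. Theorem 2 gives $R_d(\delta)\to0$ for every $d$ with $b_d\le r$. If the integral diverges, the metric of Theorem 3 has $R_d(\delta)=\infty$ for every $\delta>0$.

*Corollary 2.* Here $J_r(x)=x^\theta/\theta$. For the upper bound, use Theorem 2 with $\Psi(z)=2\delta$, so that $z\sim\sqrt{2\log(1/\delta)}$. Let $\delta\to0$ and then $c\uparrow m$. For the lower bound, use Theorem 3 with $Le^{-L}=\delta$, so that $L\sim\log(1/\delta)$.

*Corollary 3.* Use (11) with $c=h=m/2$, and define $z$ by $q(z)=q$. Fix $\tau>\sqrt{\alpha/(\alpha-1)}$, and let $n=\lceil(\tau-1)z/h\rceil=O(\log(1/q))$. The laws $\mathrm{Ber}(\Psi(z))$ and $\mathrm{Ber}(\Psi(z+nh))$ are within distance $nb_d(q)$. Their Rényi divergence, in this order, is at least
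$$\frac1{\alpha-1}\log\big(\Psi(z)^\alpha\Psi(\tau z)^{1-\alpha}\big),$$
which tends to infinity as $q\to0$. So $nb_d(q)>R$ for all small $q$.

For attainability, take $r(q)=1/\log(e/q)$ in Theorem 3. By (13), $V(L)=O(L)$. Choose $R>0$ such that $3RV(L)\le L/2$ for all $L\ge1$, and suppose $d_V(P,Q)\le R$. Let $\ell=\log(dQ/dP)$, taken to be $+\infty$ on the singular part. Since $P(\ell>L)\le e^{-L}$, inequality (2) gives $Q(\ell>L)\le Le^{-L/2}$. Hence $\mathbb E_Qe^{\ell/4}$, and with it $D_{5/4}(Q\|P)$, is bounded by an absolute constant. ∎

### Proof of Theorem 4

Write $P_q=(1-q)P+qQ$ and $\varepsilon(u)=\varepsilon_{P,Q}(u)$.

Suppose $\theta\gamma<1$. Inequality (12) holds for any likelihood ratio $\Lambda$. With $r(q)=q^\theta$, we have $\omega(s)=se^{\theta s}$, so $\omega(\varepsilon(u))\le Cu$ for $u\ge1$. Since $P\le Q$ on $\{\ell>0\}$ and $Q\le P$ on $\{\ell<0\}$, each of the events $\{\ell>\varepsilon(u)\}$ and $\{\ell<-\varepsilon(u)\}$ has probability at most $e^{-u}$ under both laws.

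It follows that $\varepsilon_{P,P_q}(u)\le Cq^\theta u$, and that $\omega(|\ell|)$ is square integrable under both laws. By (12), Proposition 4 applies uniformly in $q$, with $b=q^\theta$ and the envelope $V(L)=C(L+1)$. By Propositions 1–3, a multiple of $d_V$ has the required properties.

Suppose $\theta\gamma>1$, and choose a finite $\gamma'<\gamma$ with $\theta\gamma'>1$. For large $u$, the number $t=\gamma'\log u$ satisfies $\log2\le t\le u$ and $t<\varepsilon(u)$. By symmetry of the noise, the two tails defining $\varepsilon(u)$ are equal. Thus $A=\{\ell>t\}$ has $Q(A)>e^{-u}$. With $q=e^{-t}$,
$$P_q(A)\ge e^{-2u},\qquad P_q(A)\ge(2-q)P(A)\ge\tfrac32P(A).$$
Lemma 1(a) with $L=2u$ gives $d(\mathsf B_L,\mathsf B_{2L})=O(L^{1-\theta\gamma'})$. By Lemma 1(c), $d$ is not sound. ∎

### Proof of Proposition 5

The function $g^\beta$ satisfies the stated inequality with constant $2$. We use the chain inequality of Frink (1937): if consecutive distributions in a chain have $g^\beta$-values at most $a_1,\dots,a_n$, then its endpoints have $g^\beta$-value at most $4\sum_ja_j$.

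For completeness, we prove it. We may assume $0<a_j<\infty$. Divide an interval of length $\sum_ja_j$ into consecutive pieces of lengths $a_j$. Inside piece $j$, choose a dyadic subinterval of the whole with length at least $a_j/4$.

The links whose chosen subintervals lie in a dyadic interval $I$ form a consecutive block. We claim that its endpoints have $g^\beta$-value at most $4|I|$. This is immediate if the block is empty or $I$ is itself chosen. Otherwise it follows by induction from the two halves of $I$. Taking $I$ to be the whole interval proves the chain inequality.

Inequality (11) and Lemma 1(b) do not use the triangle inequality. So the proof of Theorem 2 applies to $g^\beta$ with an extra factor $4$. If $J_{b_g^\beta}(x)$ is finite for some $x>0$, then $R_{g^\beta}(\delta)\to0$ as $\delta\to0$, and $g$ is not sound. ∎
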